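\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{How Much Pool Block Withholding Survives\\ a Small Common Deduction?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bitcoin mining pool can profit by sending miners into rival pools, where they collect pay and discard the blocks they find. Chen, Li, Shan, Sun and Zhang showed that honest mining becomes a Nash equilibrium if each pool deducts, as a bonus for the successful miner, a fraction of its reward at least equal to the share $\mu$ of the largest pool. This is a large deduction, and we ask what a smaller one achieves.

Suppose that any number of pools, of arbitrary sizes, all deduct the same fraction $\beta\le\mu$. We prove that every pure Nash equilibrium wastes at most a fraction $\mu-\beta$ of the pools' mining power. Equal pools that hold all the power attain this bound up to an additive $\mu^6/8$. We also show that pure equilibria exist, and that each wastes at least $(\mu-\beta)/2$ times the power of the pools other than the largest. Thus, in the worst case, a deduction recovers mining power almost exactly one for one.
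\end{abstract}

\section{Introduction}

In Bitcoin \cite{nakamoto}, a miner finds blocks at a rate proportional to her computational power. A small miner would wait very long for a reward, so most miners join \emph{mining pools}, which divide their income according to the work that each member reports. A member can report work and still discard every block she finds \cite{rosenfeld}. Eyal \cite{eyal} showed that a pool gains by placing such members in a rival pool. In his \emph{pool block withholding game}, also called the miner's dilemma, honest mining is never an equilibrium.

Chen, Li, Shan, Sun and Zhang \cite{chen} studied a remedy. In their \emph{discouraging pool block withholding games (DPBW games)}, each manager deducts a fraction of the reward and gives it to the successful miner, who is never an infiltrator. They proved that no-pool-attacks is a Nash equilibrium when every deduction is at least the share $\mu$ of the largest pool.

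However, the deduction restores part of the variance that miners join pools to avoid. If the largest pool has a quarter of the power, the threshold asks every pool to pay out a quarter of its income as a lottery prize. Pools may accept only less, and the threshold theorem does not say whether this would remove most of the attacks or hardly any. So we ask:

\begin{quote}
\em How much mining power is wasted when the deduction is too small to stop the attacks?
\end{quote}

\subsection{Main Contributions}

We answer the question for pure Nash equilibria when all pools use the same deduction $\beta$. Let the whole system have power $1$, let the pools have total power $M$, and let $X$ be the power spent on attacks.

\begin{itemize}
\item For any number of pools of any sizes and any $\beta\le\mu$, a pure equilibrium exists, and every pure equilibrium satisfies
\[
\tfrac12(M-\mu)(\mu-\beta)\le X\le M(\mu-\beta)
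\]
(Theorem~\ref{thm:main}). In particular, the pure price of anarchy is at most $1/(1-\mu+\beta)$. The upper bound is our main result.

\item The upper bound is nearly exact. For $n$ pools of size $\mu=1/n$ and every $\beta<\mu$, there is an equilibrium with $X\ge\mu-\beta-\mu^6/8$ (Theorem~\ref{thm:equal}). For example, if no pool exceeds $25\%$ of the power and all deduct $10\%$, the worst possible waste lies between $14.99\%$ and $15\%$.
\end{itemize}

The proof of the upper bound does not compute the equilibria. It rests on a structural fact (Lemma~\ref{lem:key}): whenever attacks occur, there is one pool whose income is, in relative terms, at least as sensitive to a payment to any rival as that rival's income is to the same payment to it.

\subsection{Related Works}

Block withholding was described by Rosenfeld \cite{rosenfeld} and analyzed as a game by Eyal \cite{eyal} and Luu et al.\ \cite{luu}. An extra reward for the finder of a block was proposed as a countermeasure by Bag and Sakurai \cite{bag}.

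The closest work is \cite{chen}, whose model we use. It allows unequal deductions, and it also proves that no-pool-attacks is the only equilibrium for two pools that together hold less than a third of the power, when each deducts at least the other's share. Both of its theorems concern deductions large enough to make honest mining stable. For a common deduction $\beta\ge\mu$, Theorem~\ref{thm:main} gives $X=0$ in every pure equilibrium with any number of pools, but our subject is the range below this endpoint.

The earlier worst-case bounds on waste that we know of are for two pools and no deduction. Alkalay-Houlihan and Shah \cite{ahs} proved that a pure equilibrium exists and that the pure price of anarchy is at most $3$. Wang and Chen \cite{wang} proved uniqueness and the tight bound $2$, even when some infiltrators betray, and conjectured both statements for any number of pools. At $\beta=0$ our bound is $1/(1-\mu)$ for any number of pools, without betrayal. This is below $2$ whenever all pools are minorities. We do not address uniqueness below the threshold. Eyal \cite{eyal} studied the symmetric equilibrium of identical pools, to which Theorem~\ref{thm:equal} reduces at $\beta=0$.

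Other work changes the game, for example through repeated play and retaliation \cite{kwon} or attacks that adjust their power over time \cite{doger}. Our bounds concern only the static game below. The facts that we use about diagonally dominant matrices are standard; see \cite{berman}.

\section{Model}

We recall the DPBW game of \cite{chen}, with a common deduction. The players are the pools $N=\{1,\dots,n\}$, where $n\ge2$. The system has power $1$ and pool $i$ has power $m_i>0$. Write $M=\sum_i m_i\le1$ and $\mu=\max_i m_i$. The remaining power $h_0=1-M$ mines honestly and cannot be attacked. Every pool deducts the fraction $\beta\in[0,1)$, and we put $\alpha=1-\beta$ and $\gamma=1/\alpha$.

Pool $i$ chooses $\bx_i=(x_{ij})_{j\ne i}\ge0$ with $\sum_jx_{ij}\le m_i$, and we set $x_{ii}=0$. It \emph{attacks} $j$ if $x_{ij}>0$. Let
\[
h_i=m_i-\sum_jx_{ij},\qquad y_i=\sum_jx_{ji},\qquad X=\sum_iy_i,\qquad H=1-X.
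\]
We call $X$ the \emph{waste}. All sums and vectors are indexed by $N$ unless stated otherwise. The total rewards $r_i$ and the utilities $U_i$ are given by
\begin{equation}\label{eq:model}
r_i=\frac{h_i}{H}+\sum_j\frac{\alpha x_{ij}r_j}{m_j+y_j},\qquad
U_i=\Big(\beta+\frac{\alpha m_i}{m_i+y_i}\Big)r_i.
\end{equation}
If $H=0$, all rewards are zero. Throughout, \emph{equilibrium} means pure Nash equilibrium. The pure price of anarchy is the supremum of $M/(M-X)$ over equilibria. Counting outside power as welfare gives the ratio $1/(1-X)$, which is no larger.

It is convenient to write \eqref{eq:model} in matrix form, as Eyal \cite{eyal} did for $\beta=0$. For $H>0$, put
\[
R_i=Hr_i,\qquad E_i=HU_i,\qquad q_i=\frac{\alpha R_i}{m_i+y_i},\qquad f_{ij}=x_{ij}q_j.
\]
In these units, $q_j$ is the wage of an infiltrator in pool $j$, and $f_{ij}$ is the payment from $j$ to $i$. The reward equations become
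\[
Aq=h,\qquad A=\diag\big(\gamma(m_i+y_i)\big)-(x_{ij}).
\]
The matrix $A$ has nonpositive off-diagonal entries and positive column sums. Hence it and its principal submatrices have nonnegative inverses.

Suppose that all rewards are positive, and define
\[
L=A\diag(q)=\diag(R)-(f_{ij}),\qquad G=HL^{-1}\ge0,\qquad \pi_{ij}=G_{ij}/G_{ii}.
\]
Thus $G_{ij}$ is the relative increase of $r_i$ per unit of extra reward given to pool $j$. We have $L\one=h$ and $L^T\one=E$. Therefore
\begin{equation}\label{eq:sums}
Gh=H\one,\qquad G^TE=H\one,\qquad \sum_iE_i=\sum_ih_i=H-h_0.
\end{equation}
Together with $GL=H\,\mathrm{Id}$, this gives
\begin{gather}
R_j\pi_{ij}=\sum_l f_{lj}\pi_{il}\qquad(j\ne i),\label{eq:harm}\\
\frac{H}{G_{ii}}=h_i+\sum_{j\ne i}\pi_{ij}h_j=R_i-\sum_{j\ne i}\pi_{ij}f_{ji}.\label{eq:diag}
\end{gather}

Finally, differentiating $Aq=h$ in $x_{ij}$ gives $L\,\partial(\log q)=-(1-q_j)e_i-\gamma q_je_j$, where $e_i,e_j$ are unit vectors. The utility $U_i$ is $q_i/H$ times a factor independent of $\bx_i$. So
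\begin{equation}\label{eq:der}
H\frac{\partial\log U_i}{\partial x_{ij}}
=1-(1-q_j)G_{ii}-\gamma q_jG_{ij}
=G_{ii}\Big[q_j(1-\gamma\pi_{ij})-\Big(1-\frac1{G_{ii}}\Big)\Big].
\end{equation}

\section{Equal Pools Can Waste Almost $\mu-\beta$}

We begin with the example that shows what upper bound to aim for.

\begin{theorem}\label{thm:equal}
Let all $n\ge2$ pools have size $\mu=1/n$ and a common deduction $0\le\beta<\mu$. There is a symmetric equilibrium whose waste satisfies
\begin{equation}\label{eq:equal}
X+\frac{\beta^2X^2}{n\,(n-1+(n-2)\beta X)}=\mu-\beta.
\end{equation}
In particular, $\mu-\beta-\mu^6/8\le X\le\mu-\beta$, and $X=\mu$ when $\beta=0$.
\end{theorem}

We need to know that the first-order conditions are sufficient. For two pools without deductions, concavity of the utility was shown in \cite{wang}. The next lemma holds for pools of arbitrary sizes.

\begin{lemma}\label{lem:concave}
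Fix the strategies of all pools other than $i$. On the strategies $\bx_i$ with $H>0$, the utility $U_i$ is quasi-concave, and any point where its gradient vanishes is a best response.
\end{lemma}

\begin{proof}
It suffices to consider $r_i$. Let $J=N\setminus\{i\}$, $K=A_{JJ}$ and $b_j=\alpha x_{ji}/(m_i+y_i)$ for $j\in J$. Eliminating the other rewards from \eqref{eq:model} gives $r_i=\Phi(\bx_i,r_i)$, where
\[
\Phi(\bx_i,c)=\frac{h_i}{H}+\bx_i^TK^{-1}\Big(\frac{h_J}{H}+cb\Big).
\]
We have $\one^TK=\gamma\bx_i^T+u^T$ for a positive vector $u$ independent of $\bx_i$. Hence
\[
\Phi(\bx_i,c)=1-\frac{h_0+\beta\one^Th_J}{H}+\alpha c\,\one^Tb-\alpha u^TK^{-1}\Big(\frac{h_J}{H}+cb\Big).
\]
Only $H$ and the diagonal of $K$ depend on $\bx_i$, and they are positive affine functions. Expand $K^{-1}$ in its Neumann series about its diagonal. Every term of an entry of $K^{-1}$ or $K^{-1}/H$ is a nonnegative multiple of a product of reciprocals of positive affine functions. Such a product is log-convex, and hence convex. So $\Phi(\cdot,c)$ is concave for $c\ge0$.

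Also, $\Phi$ is affine in $c$ with slope at most $\alpha\one^Tb<1$. Thus $r_i-c$ has the sign of $\Phi(\bx_i,c)-c$, which proves quasi-concavity. If the gradient of $r_i$ vanishes at a point where $r_i=c$, so does that of $\Phi(\cdot,c)$. Then $\Phi(\cdot,c)\le c$ everywhere, and so $r_i\le c$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
By continuity, \eqref{eq:equal} has a solution $X\in(0,\mu-\beta]$. Let $x_{ij}=s=X/(n(n-1))$ for all $i\ne j$. Then $q_j=\alpha(1-X)/(1+\beta X)$. The $\pi_{ij}$ with $i\neq j$ have a common value $\pi$, and \eqref{eq:harm} reads $\gamma(\mu+(n-1)s)\pi=s+(n-2)s\pi$. Hence
\[
t:=\frac{\gamma\pi}{1-\gamma\pi}=\frac{X}{n-1+(n-2)\beta X}.
\]
By \eqref{eq:diag}, $1-1/G_{ii}=(1-\mu)(1-\pi)=(1-\mu)(1-\gamma\pi)(1+\beta t)$. So the derivative \eqref{eq:der} is a positive multiple of
\[
\alpha(1-X)-(1-\mu)(1+\beta X)(1+\beta t)=\mu-\beta-X-\mu\beta^2Xt,
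\]
which is zero by \eqref{eq:equal}. By Lemma~\ref{lem:concave}, the profile is an equilibrium. The error bound follows from $\beta X\le\beta(\mu-\beta)\le\mu^2/4$ and $1/(n(n-1))\le2\mu^2$.
\end{proof}

\paragraph{Remark.}
The gap $\mu^6/8$ is below $0.002$ for two pools and below $0.00004$ for four. The next section shows that no other configuration of pools of size at most $1/n$ can exceed the waste of this equilibrium by more than that gap.

\section{The Waste of Every Equilibrium for Arbitrary Pools}

We now allow any pool sizes. Write $a^+=\max\{a,0\}$.

\begin{theorem}\label{thm:main}
Every DPBW game with $n\ge2$ pools and a common deduction $\beta\in[0,1)$ has a pure Nash equilibrium. Every pure Nash equilibrium satisfies
\[
\tfrac12(M-\mu)(\mu-\beta)^+\le X\le M(\mu-\beta)^+.
\]
\end{theorem}

\subsection{Notations and Proof Ideas of Theorem~\ref{thm:main}}

The first-order conditions determine $G_{ij}$ whenever $i$ attacks $j$. The difficulty is that we do not know which pairs these are. We single out the pool with the smallest $G_{ii}$, call it pool $1$, and show that its first-order conditions hold with equality against every rival. We then prove $G_{1k}\ge G_{k1}$ for all $k$. This lets us write $m_1-\beta-X$ as a sum of nonnegative terms.

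Fix an equilibrium. A pool that attacks nobody has positive utility, so $H>0$ and all rewards are positive. Put
\[
w_i=1/q_i,\qquad \omega_i=w_i-1,\qquad Y_i=\gamma(\beta m_i+y_i),\qquad P_i=\sum_jf_{ji}=y_iq_i=R_i-E_i.
\]
Since $A(\one-q)=Y\ge0$, we have $q_i\le1$ and $\omega_i\geq0$. Directly from the definitions,
\begin{equation}\label{eq:basic}
L\omega=Y,\qquad m_i=R_i+\sum_jf_{ij}\omega_j,\qquad q_iY_i=P_i+\beta R_i,\qquad \alpha w_iE_i=m_i+\beta y_i.
\end{equation}
In particular $R_i\le m_i$. So the fraction of its reward that pool $i$ loses to infiltrators satisfies
\begin{equation}\label{eq:leak}
\ell_i:=\frac{P_i}{R_i}=\frac{\alpha y_i}{m_i+y_i}\le\alpha-q_i,
\qquad\text{and hence}\qquad E_i\ge\beta R_i\ge(\gamma-1)P_i.
\end{equation}

By \eqref{eq:harm}, the largest of the $\pi_{ij}$ is $\pi_{ii}=1$, and so $\pi_{ij}\le\ell_j$ for $j\ne i$. If $i$ attacks nobody, then $\pi_{ij}=0$ for all $j\ne i$. Otherwise, call a pool $l\ne i$ that maximizes $\pi_{il}$ a \emph{main victim} of $i$. This maximum is positive, so \eqref{eq:harm} forces $x_{il}>0$.

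\begin{claim}\label{cl:foc}
For every $i$, we have $h_i>0$ and $G_{ii}>1$. Write $G_{ii}=1+1/\tau_i$ and $\theta_i=1+\tau_i$. Then for $j\neq i$,
\begin{equation}\label{eq:foc}
G_{ij}\ge\alpha(1-\omega_j/\tau_i),\qquad\text{with equality if }x_{ij}>0.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] if $l$ is a main victim of $i$, then $h_i\ge(1-q_l)H$;
\item[(b)] if equality holds in \eqref{eq:foc}, then $h_i\ge\omega_jh_j$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $l$ be a main victim of $i$. Lowering $x_{il}$ is feasible, so \eqref{eq:der} and \eqref{eq:diag} give
\[
q_l(1-\pi_{il})\ge q_l(1-\gamma\pi_{il})\ge1-1/G_{ii}\ge(1-h_i/H)(1-\pi_{il}).
\]
This proves (a). As $q_l<1$ by \eqref{eq:leak}, we get $h_i>0$. A pool that attacks nobody has $h_i=m_i>0$. Now \eqref{eq:diag} gives $G_{ii}>1$. Since no pool uses all its power to attack, \eqref{eq:der} is nonpositive, and is zero if $x_{ij}>0$. This is \eqref{eq:foc}.

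For all $i,j$, put
\[
z_{ij}=\theta_i(1-\gamma\pi_{ij}),\qquad
\zeta_{ij}=\theta_i(1-\pi_{ij})=\theta_i-\tau_iG_{ij}=\alpha z_{ij}+\beta\theta_i.
\]
Then \eqref{eq:foc} says $z_{ij}\le w_j$, with the same cases of equality. In such a case $\zeta_{ij}\ge w_j$. Every $\zeta_{ij}$ with $j\ne i$ is at least $1$, since it either equals $\theta_i$ or is at least its value at a main victim. The first equality of \eqref{eq:diag} can be written as $h_i=\tau_ih_0+\sum_{j\ne i}(\zeta_{ij}-1)h_j$, which proves (b).
\end{proof}

We keep the notation $z_{ij},\zeta_{ij}$. Applying \eqref{eq:foc} to a main victim shows that $G_{ij}\le\alpha$ for all $j\neq i$. Next, substitute $f_{ij}\omega_j=\tau_if_{ij}(1-\gamma G_{ij})$ in the formula for $m_i$ in \eqref{eq:basic}, and use $R_iG_{ii}=H+\sum_jf_{ij}G_{ji}$. We obtain
\begin{equation}\label{eq:mass}
\frac{m_i}{\tau_i}=H-h_i-\sum_jf_{ij}(\gamma G_{ij}-G_{ji}).
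\end{equation}

We will also use the following form of the discrete \emph{maximum principle}. Fix $i$ and a vector $v$. Suppose that each $j\ne i$ satisfies either $v_j\ge0$, or both $f_{ji}=0$ and $(Lv)_j\ge0$. Then $v_j\ge0$ for all $j\ne i$. Indeed, at a negative minimum over $j\ne i$ we would have $(Lv)_j\le h_jv_j<0$. The \emph{transposed} principle, with $f_{ij}$ and $L^T$ in place of $f_{ji}$ and $L$, follows in the same way from $E_j>0$.

\subsection{The Leading Pool}

Assume $X>0$, and number the pools so that $\tau_1=\max_i\tau_i$. We do not assume that pool $1$ is the largest. The main step is the following lemma.

\begin{lemma}\label{lem:key}
For every $k\ne1$, we have $\psi_k:=G_{1k}-G_{k1}\ge0$.
\end{lemma}

Its proof needs some comparisons between pool $1$ and its rivals. For every $k\in N$, put $g_k=\alpha(1-\omega_k/\tau_1)$.

\begin{claim}\label{cl:compare}
The following statements hold.
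\begin{enumerate}
\item[(a)] For every $k$, we have $\omega_k\le\tau_1$.
\item[(b)] We have $G_{1k}=g_k$ for $k\ne1$, and $G_{jk}\le g_k$ whenever $j\ne k$.
\item[(c)] If $k\ne1$ and $\omega_1\le\omega_k$, then $G_{j1}\ge G_{jk}$ and $f_{1j}\ge f_{kj}$ for all $j\notin\{1,k\}$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) If some $i$ attacks $k$, then $G_{ik}\ge0$ gives $\omega_k\le\tau_i\le\tau_1$. Suppose that nobody attacks $k$. Then $G_{jk}=0$ for $j\ne k$, $R_k=H\tau_k/\theta_k$ and $w_k=\gamma m_k/R_k$. If $k$ attacks nobody, then $w_k=\gamma\le w_j\le\theta_1$ for any attacked pool $j$. If $k$ has a main victim $l$, then \eqref{eq:mass} and Claim~\ref{cl:foc}(a) give $m_k\le\tau_kq_lH\le\alpha\tau_kH$. So $w_k\le\theta_k\le\theta_1$.

(b) Fix $k\ne1$ and let $v_j=z_{1j}-z_{kj}$. Then $v_k=z_{1k}+(\gamma-1)\theta_k\ge0$, because $\pi_{1k}\le\alpha$. For $j\notin\{1,k\}$, equation \eqref{eq:harm} gives
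\[
(L^Tv)_j=(\theta_1-\theta_k)E_j\ge0,
\]
and $f_{1j}>0$ implies $v_j=w_j-z_{kj}\ge0$. By the transposed maximum principle, $v_j\ge0$ for all $j\ne1$.

Thus if $j\ne1$ is attacked by any pool, then $z_{1j}=w_j$, that is, $G_{1j}=g_j$. If $j\neq1$ is not attacked, then $0=G_{1j}\ge g_j\ge0$ by (a). This proves the first statement. For the second, let $k$ be any pool and apply the maximum principle, with $i=k$, to the vector $(g_k-G_{jk})_j$. It is nonnegative at the attackers of $k$ by \eqref{eq:foc}, and its image under $L$ is $g_kh_j\ge0$ at each $j\ne k$.

(c) The vector $(G_{j1}-G_{jk})_j$ is positive at $j=1$, and is nonnegative at every other attacker of $k$ by \eqref{eq:foc}. Its image under $L$ is $H(e_1-e_k)$. The maximum principle with $i=k$ gives the first inequality.

For the second, assume $f_{kj}>0$ and take $v$ as in (b). Then $v_j=0$, and $v_l\ge0$ for $l\ne1$. Therefore
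\[
(\theta_1-\theta_k)E_j=-\sum_lf_{lj}v_l
\le f_{1j}\big(z_{k1}+(\gamma-1)\theta_1\big)-f_{kj}\big(w_k+(\gamma-1)\theta_k\big).
\]
We have $E_j\ge(\gamma-1)f_{1j}$ by \eqref{eq:leak}, and $z_{k1}\le w_1\le w_k$. Hence $(f_{1j}-f_{kj})(w_k+(\gamma-1)\theta_k)\ge0$.
\end{proof}

We prove Lemma~\ref{lem:key} by contradiction. Let $k\ne1$ minimize $\psi_k$, and suppose $\psi_k<0$. By Claim~\ref{cl:compare}(b), $g_k=G_{1k}<G_{k1}\le g_1$. Hence $\omega_1<\omega_k$, and for all $j\in J:=N\setminus\{1,k\}$,
\begin{equation}\label{eq:three}
G_{1j}\ge G_{kj},\qquad G_{j1}\ge G_{jk},\qquad f_{1j}\ge f_{kj}.
\end{equation}
Claim~\ref{cl:foc}(b) also gives $h_1\ge\omega_kh_k$. There are two cases.

\subsection{Case 1: Pool $k$ Attacks Pool $1$}

We eliminate the pools in $J$, which may be empty, and reduce to an inequality between the two remaining pools. Let $I=\{1,k\}$ and $T=(L_{JJ})^{-1}\ge0$. For $i\in I$, define the nonnegative row vector $a_i=f_{iJ}T$ and column vector $b_i=Tf_{Ji}$. By block inversion, the Schur complement of $L_{JJ}$ is
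\[
S=L_{II}-f_{IJ}Tf_{JI}=\kappa\begin{pmatrix}G_{kk}&-G_{1k}\\-G_{k1}&G_{11}\end{pmatrix},
\qquad \kappa=\frac{H}{\det G_{II}}>0.
\]
Moreover, $G_{iJ}=G_{i1}a_1+G_{ik}a_k$ and $G_{Ji}=G_{1i}b_1+G_{ki}b_k$. So the first two inequalities in \eqref{eq:three} say that
\[
(G_{11}-G_{k1})a_1\ge(G_{kk}-G_{1k})a_k,\qquad
(G_{11}-G_{1k})b_1\ge(G_{kk}-G_{k1})b_k.
\]
All four coefficients are positive. Since $G_{1k}<G_{k1}$, it follows that
\begin{equation}\label{eq:c}
a_1\ge ca_k\quad\text{and}\quad b_1\ge cb_k,\qquad\text{where } c=\frac{G_{kk}-G_{k1}}{G_{11}-G_{1k}}.
\end{equation}

Eliminating $J$ from $L^T\one=E$ shows that column $i$ of $S$ has sum $E_i+E_J^Tb_i$. The ratio of the two column sums is $c$. Thus $E_1+E_J^Tb_1=c(E_k+E_J^Tb_k)$, and \eqref{eq:c} gives $E_1\le cE_k$.

Eliminating $J$ from $L\omega=Y$ gives $(S\omega_I)_i=Y_i+a_iY_J$. Also $E_i=(1+\beta)R_i-q_iY_i$ by \eqref{eq:basic}, and $R_i=S_{ii}+f_{iJ}b_i$. If $i'$ is the other element of $I$, these combine to
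\[
E_i=\big[(\beta+q_i)S_{ii}-q_i\omega_{i'}S_{ii'}\big]+\big[q_ia_iY_J+(1+\beta)f_{iJ}b_i\big].
\]
The second bracket for $i=1$ is at least $c$ times that for $i=k$, by \eqref{eq:three}, \eqref{eq:c} and $q_1>q_k$. As $E_1\le cE_k$, the first brackets satisfy the opposite inequality:
\begin{equation}\label{eq:two}
(\beta+q_1)G_{kk}+q_1\omega_kG_{1k}\le c\big[(\beta+q_k)G_{11}+q_k\omega_1G_{k1}\big].
\end{equation}

It remains to show that \eqref{eq:two} is false. Put $\xi=\omega_1/\tau_k$ and $\xi'=\omega_k/\tau_1$. Then $G_{k1}=\alpha(1-\xi)$ and $G_{1k}=\alpha(1-\xi')$, so $0\le\xi<\xi'\le1$. Put also
\[
\zeta=\zeta_{k1}=\alpha w_1+\beta\theta_k,\qquad \zeta'=\zeta_{1k}=\alpha w_k+\beta\theta_1.
\]
Then $c=\tau_1\zeta/(\tau_k\zeta')$, $\zeta\le\zeta'$ and $\zeta\le\theta_k$. Multiplying \eqref{eq:two} by $w_1w_k\tau_k\zeta'$ gives
\[
w_k\zeta'\big[(1+\beta w_1)\theta_k+\alpha\tau_1\tau_k\xi'(1-\xi')\big]
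\le w_1\zeta\big[(1+\beta w_k)\theta_1+\alpha\tau_1\tau_k\xi(1-\xi)\big].
\]
This is $\alpha D_1+\beta D_2+\alpha D_3\le0$, where
\begin{align*}
D_1&=w_k^2\theta_k-w_1^2\theta_1,\\
D_2&=\theta_1\theta_k(w_k-w_1)+\alpha w_1w_k(w_k\theta_k-w_1\theta_1),\\
D_3&=\tau_1\tau_k\big[w_k\zeta'\xi'(1-\xi')-w_1\zeta\xi(1-\xi)\big].
\end{align*}

We use two consequences of $x_{k1}>0$. First, $h_k\ge\omega_1h_1\ge\omega_1\omega_kh_k$ by Claim~\ref{cl:foc}(b), so $\omega_1<1$. Second, $\pi_{k1}\le\ell_1\le\alpha-q_1$ gives $w_1=\theta_k(1-\gamma\pi_{k1})\ge\theta_kq_1$. So $\tau_k\le w_1^2-1$, that is, $\xi(1+w_1)\ge1$. Since $\xi\theta_k=\xi+\omega_1$, we get
\begin{equation}\label{eq:star}
2w_1\xi\theta_k\ge(1+w_1)\xi\theta_k\ge w_1^2.
\end{equation}
Let $d=\theta_1-\theta_k\ge0$ and $\delta=\tau_1(\xi'-\xi)>0$, so that $w_k-w_1=\xi d+\delta$. Using \eqref{eq:star} and $\theta_1\ge w_k\geq\alpha w_k$, we find
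\begin{align*}
D_1&\ge2w_1\theta_k(\xi d+\delta)-w_1^2d\ge2w_1\theta_k\delta,\\
D_2&\ge\alpha w_k\big[(1+w_1)\theta_k(\xi d+\delta)-w_1^2d\big]\ge0,\\
D_3&\ge\tau_1\tau_kw_1\zeta(\xi'-\xi)(1-\xi'-\xi)\ge-w_1\zeta\omega_1\delta\ge-w_1\theta_k\delta.
\end{align*}
Hence $\alpha D_1+\beta D_2+\alpha D_3\ge\alpha w_1\theta_k\delta>0$, a contradiction.

\subsection{Case 2: Pool $k$ Does Not Attack Pool $1$}

Here we derive incompatible bounds on the payment $P_k$. Since $G_{k1}>G_{1k}\ge0$, pool $k$ attacks somebody. Let $l\in J$ be a main victim, and put
\[
\pi=\pi_{kl},\qquad p=\frac{\pi}{1-\pi},\qquad \sigma=\alpha-q_k\le1.
\]
From $G_{kl}\ge G_{k1}$ and \eqref{eq:foc} we get $\omega_l\le\omega_1<\omega_k$. So \eqref{eq:leak} gives $\ell_1\le\sigma$ and $\ell_l\le\sigma$. By Claim~\ref{cl:foc}(a),
\[
h_k\ge\omega_l(H-h_k)\ge\omega_lh_1\ge\omega_l\omega_kh_k.
\]
Thus $\omega_l<1$, and so $\ell_l<1/2$. By \eqref{eq:three}, $f_{kl}\le P_l/2$. Equation \eqref{eq:harm} gives $R_l\pi\le f_{kl}+(P_l-f_{kl})\pi$, and therefore
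\begin{equation}\label{eq:p}
p\le\frac{\ell_l}{2(1-\ell_l)}\le\ell_l\le\sigma.
\end{equation}

We first bound $P_k$ from above. By \eqref{eq:diag}, $H/G_{kk}\ge E_k+(1-\pi)P_k$. Since $f_{k1}=0$, equation \eqref{eq:harm} gives $\pi_{k1}\le\ell_1\pi\le\sigma\pi$. Using \eqref{eq:sums} and Claim~\ref{cl:compare}(b),
\[
(1-\pi)P_kG_{kk}\le H-E_kG_{kk}=\sum_{j\ne k}E_jG_{jk}\le HG_{1k}<HG_{k1}\le\sigma\pi HG_{kk}.
\]
So $P_k<\sigma pH$. Then \eqref{eq:diag} and \eqref{eq:p} give
\[
R_k-h_k=\sum_{j\ne k}\pi_{kj}(h_j+f_{jk})\le\pi(H+P_k)\le\pi(1+p)H=pH\le\sigma H.
\]

For the other direction, let $v_j=g_j-G_{j1}$, so that $v_j=\psi_j$ for $j\ne1$. Since $k$ minimizes $\psi$ and $f_{k1}=0$,
\[
\alpha(h_k-Y_k/\tau_1)=(Lv)_k\le h_k\psi_k<0.
\]
Hence $Y_k>\tau_1h_k\ge\omega_kh_k$. By \eqref{eq:basic}, this implies $P_k+\beta R_k>(1-q_k)h_k$. Combining the bounds,
\[
\sigma h_k<P_k+\beta(R_k-h_k)<\sigma(p+\beta)H\le\sigma(\ell_l+\beta)H\le\sigma(1-q_l)H\le\sigma h_k.
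\]
This contradiction completes the proof of Lemma~\ref{lem:key}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The upper bound.}
We may assume $X>0$. Multiply $\sum_kE_kG_{k1}=H$ by $\tau_1$, and substitute $\tau_1G_{k1}=\theta_1-\zeta_{1k}-\tau_1\psi_k$ for $k\ne1$. With $\sum_kE_k=H-h_0$, this gives
\[
H=\theta_1h_0+\sum_{k\ne1}E_k(\zeta_{1k}+\tau_1\psi_k).
\]
By Claim~\ref{cl:compare}(b), $\zeta_{1k}=\alpha w_k+\beta\theta_1$. So by \eqref{eq:basic},
\[
H=\alpha\theta_1h_0+\beta\theta_1(H-E_1)+M-m_1+\beta(X-y_1)+\tau_1\sum_{k\ne1}E_k\psi_k.
\]
The last expression in \eqref{eq:diag} gives $\theta_1(H-E_1)=H+\sum_{k\ne1}f_{k1}\zeta_{1k}$. Also $y_1=w_1\sum_{k\neq1}f_{k1}$ and $H+X=M+h_0=1$. We arrive at the identity
\begin{equation}\label{eq:final}
m_1-\beta-X=(\alpha\theta_1-1)h_0+\sum_{k\ne1}\big[\tau_1E_k\psi_k+\beta f_{k1}(\zeta_{1k}-w_1)\big].
\end{equation}

By Lemma~\ref{lem:key}, $\psi_k\ge0$, and by \eqref{eq:leak}, $E_k\ge\beta R_k\ge\beta f_{k1}$. By Claim~\ref{cl:compare}(b), $\tau_1\psi_k\ge\tau_1(g_k-g_1)=\alpha(w_1-w_k)$. So the $k$th bracket in \eqref{eq:final} is at least
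\[
\beta f_{k1}(\tau_1\psi_k+\zeta_{1k}-w_1)\ge\beta^2f_{k1}(\theta_1-w_1)\ge0,
\]
where the last step is Claim~\ref{cl:compare}(a). The same claim gives $\alpha\theta_1\ge\alpha w_j=(m_j+y_j)/R_j\ge1+y_j/m_j$ for every $j$. Hence $\alpha\theta_1-1\ge X/M$, and \eqref{eq:final} yields
\[
\mu-\beta\ge m_1-\beta\ge X+\frac{Xh_0}{M}=\frac XM.
\]

\paragraph{The lower bound.}
This part does not assume $X>0$. Let $m_i=\mu$. Comparing the diagonals of $LG$ and $GL$ gives $\sum_jf_{ij}G_{ji}=\sum_jG_{ij}f_{ji}\le y_i$. So by \eqref{eq:mass},
\[
\frac{\mu}{\tau_i}\le H-h_i+y_i=1-\mu-\Big(X-\sum_jx_{ij}-y_i\Big)\le1-\mu.
\]
Thus $1/\theta_i\le1-\mu$, and \eqref{eq:foc} gives $q_k(1-\gamma\pi_{ik})\le1-\mu$ for every $k\ne i$. Multiply by $m_k$ and use
\[
m_kq_k=\alpha R_k-y_kq_k=\alpha m_k-\alpha\sum_jx_{kj}(1-q_j)-y_kq_k,
\qquad \gamma m_kq_k\pi_{ik}\le\gamma m_k\ell_k\le y_k.
\]
We obtain
\[
(\mu-\beta)m_k\le\sum_jx_{kj}(1-q_j)+y_kq_k+y_k\qquad(k\ne i).
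\]
The right side is nonnegative for every $k\in N$, and its sum over $N$ is $2X$. Hence $(\mu-\beta)(M-\mu)\le2X$.

\paragraph{Existence.}
The theorem of Debreu, Fan and Glicksberg (see \cite{debreu}) states that a game with finitely many players has a pure equilibrium if the strategy sets are nonempty compact convex subsets of Euclidean spaces and each utility is continuous in the profile and quasi-concave in the player's own strategy. If $M<1$, then always $H\ge1-M>0$, and the theorem applies by Lemma~\ref{lem:concave}.

If $M=1$, take an equilibrium of the game with sizes $(1-\varepsilon)m_i$, and let $\varepsilon\to0$ along a sequence for which these equilibria converge. By the upper bound, each has $H\ge1-\mu>0$, so the utilities converge too. A deviation $\bx_i'$ from the limit profile that makes $H=0$ earns nothing. Any other deviation is the limit of the feasible deviations $(1-\varepsilon)\bx_i'$, and is unprofitable by continuity. So the limit is an equilibrium.\qed

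\section{Conclusion and Future Directions}

A common deduction helps well before it stops the attacks. To keep the waste of every pure equilibrium at most $\varepsilon$, it suffices to deduct $(\mu-\varepsilon)^+$. For $n$ equal pools of size $\mu=1/n$, no deduction below $\mu-\varepsilon-\mu^6/8$ suffices.

Several questions remain. We do not know whether \eqref{eq:equal} is the exact worst case among pools of size at most $1/n$ when $\beta>0$. Our comparisons use a common deduction, and it is natural to ask whether the upper bound holds for unequal deductions with $\beta$ replaced by the smallest one. Finally, the proof uses the first-order conditions at a single profile, so mixed and correlated equilibria would need a different argument.

\end{document}
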